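# Competitive analysis of aggregate max under arbitrary time decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm keeps at most $k$ items of a stream and earns, at every step, the largest current value in its memory. Becchetti and Koutsoupias showed that the competitive ratio is $1+\Theta(1/k)$ when all items expire at the same age. We ask what happens when items instead lose value along a common curve. For every nonincreasing decay function that is known to the algorithm and vanishes beyond some age $n$, we determine the randomized competitive ratio up to absolute constants. Memory is counted in stored items, and the adversary is oblivious. Let $d_\rho$ count the successive time scales over which the cumulative weight grows by a factor $\rho$ while the average weight halves. Against an offline algorithm with the same memory, the ratio is $\Theta(\min_{\rho\ge2}(\rho+d_\rho/k))$. Against the true decayed maximum it is $\Theta(1+d_2/k)$, and a deterministic algorithm achieves $1+O(d_2/k)$ once $k$ exceeds a constant multiple of $d_2$. The two benchmarks, which nearly agree for windows, can therefore differ by an unbounded factor. For polynomial decay with a fixed exponent in $(0,1)$ and constant $k$, they give $\Theta(\log n/\log\log n)$ and $\Theta(\log n)$.

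## 1 Introduction

A device observes a stream of bulky items, such as offers, news stories or sensor records, and has room for only $k$ of them. At every step it uses the best item it has kept. In the *aggregate max problem* of Becchetti and Koutsoupias [2], an item retains its full value for $n$ steps and then becomes worthless. The goal is to maximize the total value used over time.

Their paper contains two contrasting results. With a common expiration age, the competitive ratio is $1+\Theta(1/k)$, whatever the window length and the range of values. With individual expiration times, no deterministic algorithm has a bounded ratio.

A natural model lies between these two. Every item depreciates according to the same function $w$, so that an item of value $a$ is worth $a\,w(s)$ at age $s$. As with a window, an item is described by its value and its arrival time alone. However, the time for which it stays above a given threshold now depends on its value, so an adversary can use values to imitate individual expiration times. Our question is: *which decay functions make the problem easy, and how hard are the others?*

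The answer depends on the cumulative weight $W(s)=w(0)+\dots+w(s-1)$ and the average weight $W(s)/s$. A longer time scale competes for memory with a shorter one only if it offers both a larger total and a lower rate. Accordingly, $d_\rho$ is the length of the longest sequence of scales along which $W$ grows by a factor $\rho$ and the average halves. We write $d=d_2$. A window has $d\le2$.

**Our contributions.** The results hold for every nonincreasing $w$ of finite support that is known to the algorithm. Only stored items count as memory, and the constants do not depend on $w$.

We first compare a randomized online algorithm with $k$ slots to an offline algorithm with $h\le k$ slots. The optimal ratio against an oblivious adversary is
$$\Theta\Big(1+\frac1k\min_{\rho\ge2}\,(d_\rho+\rho h)\Big).$$
The lower bound (Theorem 1) uses a stream of independent, identically distributed rounds. The upper bound (Theorem 2) comes from a deterministic algorithm that has constant ratio with $15d_\rho+\rho h$ slots.

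We then compare against the true decayed maximum. Even an offline algorithm with $k$ slots can lose a factor $\Omega(d/k)$ (Theorem 3). For $k$ above a constant multiple of $d$, a deterministic online algorithm has ratio $1+O(d/k)$ (Theorem 4). This extends the $1+O(1/k)$ bound of [2], with a worse constant, to all decay functions with bounded $d$.

It follows that $\Theta(d)$ slots are necessary and sufficient for ratio 2, under either benchmark and with or without randomization. Table 1 shows the ratios for polynomial decay and constant memory.

**Table 1.** Optimal randomized ratios for $w(s)=(s+1)^{-\alpha}$, $s<n$, with $\alpha$ and $k$ fixed.

| Exponent | Against $k$ offline slots | Against the true maximum |
|---|---|---|
| $\alpha=0$ (window [2]) | $\Theta(1)$ | $\Theta(1)$ |
| $0<\alpha<1$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log n)$ |
| $\alpha=1$ | $\Theta(\log\log n/\log\log\log n)$ | $\Theta(\log\log n)$ |
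| $\alpha>1$ | $\Theta(1)$ | $\Theta(1)$ |

**Related work.** The model and both benchmarks come from [2]. The partition-greedy rule of that paper, which keeps the maxima of consecutive blocks, is a component of our algorithms. Giannakopoulos and Koutsoupias [7] applied competitive analysis to frequent items. We are not aware of earlier work on aggregate max under general decay.

Sliding windows were introduced in [6], and Cohen and Strauss [5] studied sums and averages under general decay. That literature asks for accuracy at every time step. For polynomial decay, Braverman, Lang, Ullah and Zhou [3] maintain $O(\epsilon^{-1}\alpha\log n)$ blocks of nearly equal weight, and keeping the maximum of each block approximates the decayed maximum at all times. Our results show that, for a constant ratio, the aggregate objective cannot remove this $\log n$ when $0<\alpha<1$. It reduces it to $\log\log n$ when $\alpha=1$, and removes it when $\alpha>1$.

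Several ingredients have earlier sources. Lower bounds built from a hierarchy of values and durations appear in [2, Theorem 3] and in the work of Canetti and Irani [4] on preemptive scheduling. Our sequences of scales are the discretizing sequences of quasi-concave functions used in interpolation theory [8, 9]. The credit rule of Section 3.2 is that of Misra and Gries [10] and of Young's Landlord [11]. Lemma 2 is a form of "classify and randomly select" [1], and Lemma 3 is a standard type of covering argument.

## 2 Model and notation

**Decayed streams.** A *decay function* satisfies $1=w(0)\ge w(1)\ge\dots\ge0$ and $w(s)=0$ for $s\ge n$. A stream consists of nonnegative real values $a_0,\dots,a_{N-1}$, padded with zeros where convenient. Item $i$ arrives at time $i$ and is worth $a_iw(t-i)$ at time $t\ge i$. The online algorithm knows $w$ but not $N$.

**Memory space.** At time $t$ an algorithm stores a set $S_t\subseteq S_{t-1}\cup\{t\}$ of at most $k$ items. It may remember numbers, such as values and time stamps, but it cannot recover a discarded item.

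**Objective function.** Let
$$g_t=\max_{i\in S_t}a_iw(t-i),\qquad m_t=\max_{i\le t}a_iw(t-i),$$
where an empty maximum is 0. The algorithm's gain is $G=\sum_{t<N}g_t$. We write $\mathrm{OPT}_h$ for the best offline gain with $h$ slots, so $\mathrm{OPT}_\infty=\sum_{t<N}m_t$.

**Competitive analysis.** Let $\mathbf r_h(w,k)$ be the infimum of all $r$ for which some randomized online algorithm with $k$ slots has $\mathrm{OPT}_h\le r\,\mathbb E[G]$ on every stream. A stream with one item shows that $\mathbf r_h\ge1$.

**Scales.** Put $W(s)=\sum_{u<s}w(u)$ and $v(s)=W(s)/s$. Then $W$ is nondecreasing and subadditive, $v$ is nonincreasing, and $w(s)\le v(s)$.

For an integer $\rho\ge2$, a *$\rho$-chain* is a sequence of powers of two $1=T_0<T_1<\cdots$ with
$$W(T_{j+1})\ge\rho\,W(T_j),\qquad v(T_{j+1})\le v(T_j)/2 .$$
In particular $T_{j+1}\ge4T_j$. Let $d_\rho$ be the largest number of terms in such a chain. By monotonicity, it is attained by always taking the smallest possible next term. We always use this greedy chain, and we write $W_j=W(T_j)$, $v_j=v(T_j)$ and $T_{d_\rho}=\infty$. *Band $j$* is the range of ages $[T_j,T_{j+1})$.

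**Lemma 1.** *Every band $j$ is* light, *meaning $W(T_{j+1})\le2\rho W_j$, or* flat, *meaning $T_{j+1}<\infty$ and $v_{j+1}\ge v_j/4$. In a flat band with $T_{j+1}\ge8T_j$, we have $w(s)\ge v_j/8$ for all $s\le T_{j+1}/8$.*

*Proof.* The last band is light, because $v(s)\to0$ and the chain cannot be extended. In any other band, $T_{j+1}/2$ violates one of the two chain conditions. Doubling an argument at most doubles $W$ and at most halves $v$, which gives the two cases. For the last claim, put $T=T_{j+1}$. Then
$$Tv_j/4\le W(T)\le W(T/8)+T\,w(T/8)\le Tv_j/8+T\,w(T/8).\qquad\square$$

A band that is both light and flat is treated as light.

**Lemma 2.** *Let $k\le K$. A deterministic online algorithm with $K$ slots and gain $G$ yields a randomized online algorithm with $k$ slots and expected gain at least $(k/K)G$.*

*Proof.* Simulate the algorithm on values and time stamps, leaving each item in one slot from its arrival to its eviction. Choose $k$ slots uniformly at random, and store only the items placed in them. At every time, the best simulated item is stored with probability $k/K$. $\square$

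## 3 Competitive analysis against a bounded adversary

Throughout this section, $\kappa_h=\min_{\rho\ge2}(d_\rho+\rho h)$.

### 3.1 Randomized lower bound

**Theorem 1.** *For every decay function $w$ and all $1\le h\le k$, we have $\mathbf r_h(w,k)=\Omega(1+\kappa_h/k)$.*

*Proof.* Put $\rho=\lfloor\kappa_h/(2h)\rfloor$. If $\rho<144$, then $\kappa_h<288k$ and there is nothing to prove. Otherwise $d_\rho\ge\kappa_h-\rho h\ge\rho h$. Let $D=\lfloor\rho h/32\rfloor$, so that $D=\Omega(\kappa_h)$. For $0\le l\le D$, use the $\rho$-chain to define
$$L_l=T_{2l},\qquad U_l=W(L_l),\qquad u_l=v(L_l),\qquad p_l=\frac1{2^lU_l}.$$
Then $U_l\ge\rho^2U_{l-1}$ and $u_l\le u_{l-1}/4$. Consequently,
$$\sum_{m<l}p_mL_mu_{l-1}=\sum_{m<l}2^{-m}\frac{u_{l-1}}{u_m}\le4\cdot2^{-l}.\tag{1}$$

The stream consists of many independent *rounds*. A round has *level* $l\in\{1,\dots,D\}$ with probability $p_l$, and level 0 with the remaining probability, which is at most $p_0=1$. A round of level $l$ lasts $L_l$ steps. Independently of the level, its first item has value $2^l$ with probability $\rho p_l$ for $1\le l\le D$, and value 0 otherwise. All its other items have value 0.

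*The online gain.* Fix a deterministic online algorithm. We bound $g_t$ by the sum of the current values of its stored items. Call an item of value $2^l$ *young* while its age is below $L_{l-1}$. It contributes at most $2^lU_{l-1}$ while young. Young items therefore contribute, in expectation per round, at most
$$\sum_{l=1}^D\rho p_l2^lU_{l-1}\le D/\rho\le k .$$

Now consider the memory just after the first step of a round. It is independent of the round's length $X$, and no further positive item arrives in this round. Outside its youth, a stored item of value $2^l$ contributes at most $2^l\min\{W(X),Xu_{l-1}\}$ during the round. By (1), the expectation of this is at most
$$2^l\Big(\sum_{m\ge l}p_mU_m+\sum_{m<l}p_mL_mu_{l-1}\Big)\le2+4 .$$
So the expected online gain is at most $7k$ per round.

*The offline gain.* Let $n_l=\lceil1/(\rho p_l)\rceil$, so that $n_lp_l\le2/\rho$. If round $x$ has level $l\ge1$, its *run-up* $J_x$ consists of the $n_l$ rounds ending with $x$. Call such a round *good* if $x\ge n_D$ and the following hold.

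1. An item of value $2^l$ arrives during $J_x$.
2. The total length $Y$ of the other rounds of $J_x$ satisfies $W(Y)\le U_l/2$.
3. Fewer than $h$ other rounds of level at least $l$ have a run-up that meets $J_x$.

Fix $x\ge n_D$ and condition on its level being $l$. Condition 1 fails with probability at most $1/e$.

For condition 2, the probability that another round of $J_x$ has level at least $l$ is at most $2p_ln_l\le4/\rho$. Let $Y'$ be the total length of the rounds of $J_x$ with level below $l$. By (1), $\mathbb E[Y'u_{l-1}]\le4\cdot2^{-l}n_l\le8U_l/\rho$. Hence $Y'u_{l-1}\le U_l/4$ except with probability $32/\rho$. Since $W(Y)\le U_{l-1}+Yu_{l-1}$ and $U_{l-1}\le U_l/4$, condition 2 fails with probability at most $36/\rho\le1/4$.

For condition 3, there are at most $2n_m$ positions at which a round of level $m\ge l$ has a run-up meeting $J_x$. The expected number of such rounds is at most $\sum_m2n_mp_m\le4D/\rho\le h/8$. So condition 3 fails with probability at most $1/8$. Altogether, $x$ is good with probability at least $1/4$.

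For every good round $x$, the offline algorithm keeps the item of condition 1 from its arrival until the end of $x$. To see that $h$ slots suffice, fix any round and apply condition 3 to the good round of lowest level whose run-up contains it. By condition 2, the gain during a good round of level $l$ is at least $2^l(U_l-W(Y))\ge2^lU_l/2$. The expected gain in each round $x\ge n_D$ is thus at least
$$\sum_{l=1}^Dp_l\cdot\frac14\cdot\frac{2^lU_l}2=\frac D8 .$$

Letting the number of rounds grow, Yao's principle gives $\mathbf r_h(w,k)\ge D/(56k)$. $\square$

### 3.2 Deterministic upper bound

We start with two lemmas that are used again in Section 4. The first says that aging all items slightly faster costs little in the aggregate, although it may cost everything at a single time.

**Lemma 3.** *For every memory schedule $(S_t)$, of any size, and every $\beta\ge1$,*
$$\sum_{t<N}\max_{i\in S_t}a_iw(t-i)\le\beta\sum_{t<N}\max_{i\in S_t}a_iw(\lfloor\beta(t-i)\rfloor).$$

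*Proof.* Fix $\theta>0$. The times $t<N$ at which item $i$ is stored and worth more than $\theta$ form an interval $[i,i+\ell_i)$. On the right side, its term exceeds $\theta$ throughout $[i,i+\lceil\ell_i/\beta\rceil)$.

Let $[x,y)$ be a maximal interval in the union of the shorter intervals. Every $i\in[x,y)$ has $\ell_i\le\beta(y-i)$, so its longer interval lies in $[x,x+\beta(y-x))$. Thus the union of the longer intervals is at most $\beta$ times as large as the union of the shorter ones. Integrating over $\theta$ proves the lemma. $\square$

For a power of two $T$, a *$T$-block* is a time interval $[xT,(x+1)T)$ with $x$ an integer. Its *leader* is its largest item, with ties resolved in favor of the latest. Its *running leader* is defined in the same way among the items that have arrived, and takes one slot to maintain.

Fix $\rho$. A *level-$j$ leader* is the leader of a $T_j$-block. We regard leaders at different levels as distinct, even if they are the same item. Define
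$$b_t=\max\{a_yw(t-y):\ y\text{ is a level-}l\text{ leader for some }l,\text{ and }0\le t-y<2T_l\}.$$

A level-$j$ leader $z$ is *covered* if there is a level-$l$ leader $y$ with $l\ge j+3$ and $y<z+T_j$ such that
$$z<y+T_l\qquad\text{and}\qquad a_y\,w(z+2T_{j+1}-y)>a_zv_j/4.\tag{2}$$
Otherwise $z$ is *exposed*. Since $T_l+2T_{j+1}\le2T_l$, a covered leader satisfies
$$b_t>a_zv_j/4\qquad\text{for all }t\in[z+T_j,\ z+2T_{j+1}].\tag{3}$$

The second lemma lets us charge losses at all levels to a single copy of the gain.

**Lemma 4.** *The sum of $a_zW_j$, over all levels $j$ and all exposed level-$j$ leaders $z$ with $z+T_j\le N$, is at most $24\sum_{t<N}b_t$.*

*Proof.* Put $T_{-1}=T_{-2}=0$. To each such leader $y$, of level $l$, assign the region
$$R_{y,l}=\{(t,\theta):\ y\le t<y+T_l,\quad a_yv_l/4<\theta<a_yw(t-y+2T_{l-2})\}.$$
It lies under the graph of $b_t$ on $[0,N)$. Since $W(2T_{l-2})\le W_l/2$, its area is at least
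$$a_y\big(W(T_l+2T_{l-2})-W(2T_{l-2})-W_l/4\big)\ge a_yW_l/4 .$$

Suppose that $(t,\theta)\in R_{y,l}\cap R_{z,j}$ with $l\ge j+3$. Then $y\le t<z+T_j$ and $z\le t<y+T_l$. Moreover,
$$a_yw(z+2T_{j+1}-y)\ge a_yw(t-y+2T_{l-2})>\theta>a_zv_j/4 .$$
This makes $z$ covered, a contradiction. So the regions containing a given point come from at most three levels. Each level contributes at most two of them, and the lemma follows. $\square$

**Theorem 2.** *For every decay function $w$ and all integers $h\ge1$ and $\rho\ge2$, there is a deterministic online algorithm with $15d_\rho+\rho h$ slots such that $\mathrm{OPT}_h\le208\,G$ on every stream.*

*Proof.* The memory has two parts.

The *base* uses every integer length of the form $T=T_j/2^i$ with $0\le i\le4$ and $j<d_\rho$. For each such $T$, it keeps the running leaders of the current $T$-block and of the two previous ones. This takes at most $15d_\rho$ slots. Whenever an item has age at most $2T$, the base holds the running leader of its $T$-block. In particular $g_t\ge b_t$.

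The *pool* has $\rho h$ slots. If band $j$ is light, each level-$j$ leader $z$ applies to the pool at time $z+2T_j$, when it is still in the base. It is *rejected* if, for some $l\ge j+3$, a running leader $y$ of a $T_l$-block in the base satisfies (2). Otherwise it is *admitted* with credit $a_zW_j$. Whenever the pool has $\rho h+1$ members, we subtract the smallest credit from all of them and evict one member whose credit is now zero.

If $z$ is rejected because of $y$, then until time $z+2T_{j+1}$ the base holds $y$ or a later item that is at least as large. Thus
$$g_t>a_zv_j/4\qquad\text{for all }t\in[z+2T_j,\ z+2T_{j+1}].\tag{4}$$
If $z$ is covered, then its witness $y$ is in the base at time $z+2T_j$, so $z$ is rejected. Hence admitted leaders are exposed. Let $\Delta$ be the sum of the smallest credits over all subtraction steps. Lemma 4 gives
$$\rho h\,\Delta\le24\,G.\tag{5}$$

Fix an optimal offline schedule $(S^*_t)$ with $h$ slots, and put $o_t=\max_{i\in S_t^*}a_iw(2(t-i))$. By Lemma 3, $\mathrm{OPT}_h\le2\sum_to_t$. Consider a time $t$ with $o_t>0$, let $i$ attain the maximum, and put $s=t-i$. If $s=0$, then $g_t\ge o_t$. Otherwise $s$ lies in some band $j$.

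*Band $j$ is flat.* If $s\ge T_{j+1}/16$, the base uses a length $T$ with $T\le s<2T$. The leader of the $T$-block of $i$ is stored and has age below $2s$, so $g_t\ge o_t$. If $s<T_{j+1}/16$, the running leader of the $(T_{j+1}/16)$-block of $i$ is stored and has age below $T_{j+1}/8$. Lemma 1 then gives $g_t\ge a_iv_j/8\ge o_t/8$.

*Band $j$ is light.* Let $z$ be the leader of the $T_j$-block of $i$. Then $0<t-z<2s<2T_{j+1}$, and so $o_t\le a_zw(t-z)$. If $z$ is stored at time $t$, then $g_t\ge o_t$. If it was rejected, then $g_t\ge o_t/4$ by (4). In the remaining case $z$ was admitted and then evicted, and we call $t$ a *miss* of $z$. The sum of $o_t$ over the misses of $z$ is at most
$$a_zW(2T_{j+1})\le4\rho\,a_zW_j .$$

For every leader $z$ that has a miss, fix one miss and its offline item $i$. Throughout the stay of $z$ in the pool, the offline algorithm holds $i$, and the age of $i$ lies in band $j$. The age of $i$ thus determines $j$, and then $i$ determines $z$. So at most $h$ leaders that have misses are in the pool at any time.

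Each of these leaders loses its whole credit, so their initial credits sum to at most $h\Delta$. By (5), the sum of $o_t$ over all misses is at most $4\rho h\Delta\le96\,G$. All other times contribute at most $8G$. Therefore $\mathrm{OPT}_h\le2(96+8)G$. $\square$

Theorems 1 and 2 and Lemma 2 give our first characterization.

**Corollary 1.** *For every decay function $w$ and all $1\le h\le k$, we have $\mathbf r_h(w,k)=\Theta(1+\kappa_h/k)$. In particular,*
$$\mathbf r_k(w,k)=\Theta\Big(\min_{\rho\ge2}\,(\rho+d_\rho/k)\Big).$$

## 4 Competitive analysis against the true maximum

In this section we use the 2-chain, which has $d$ terms. A light band now satisfies $W(T_{j+1})\le4W_j$.

### 4.1 Lower bound, even for offline algorithms

Let $c_i=W(2^{i+1})/W(2^i)-1$, which lies in $[0,1]$, and let $\gamma_i=c_i(1-c_i)/(1+c_i)$, which is at most $1/4$.

**Lemma 5.** *If $j+2<d$, the sum of $\gamma_i$ over $T_j\le2^i<T_{j+2}$ is at least $3/32$.*

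*Proof.* Over each of the two bands, $\prod(1+c_i)\ge2$ and $\prod\frac{1+c_i}2\le\frac12$. Hence $\sum c_i\ge1/2$ and $\sum(1-c_i)\ge1$ in each band. If all $c_i\ge1/4$ in the first band, or all $c_i\le1/2$ in the second, then $\sum c_i(1-c_i)\ge1/4$.

Otherwise the sequence rises from below $1/4$ to above $1/2$. Monotonicity of $w$ gives $c_{i+1}\le2c_i$, so some $c_i$ lies in $[1/4,1/2]$. In all cases $\sum c_i(1-c_i)\ge3/16$, and the lemma follows. $\square$

**Theorem 3.** *For every decay function $w$ and every $k$, some nonzero stream has $\mathrm{OPT}_\infty\ge\Omega(1+d/k)\cdot\mathrm{OPT}_k$.*

*Proof.* We construct a probability measure $\nu$ on time, which acts as the rent for one slot. No item will earn more than a constant times its rent, while the true maximum collects $\Omega(d)$.

Let $D=\lfloor(d-1)/40\rfloor$. We may assume $D\ge1$. Put $N=T_{40D}$. Call a binary position $i$ *forced* if $2^i=T_{40x}$ for some $0\le x<D$. Let $\nu$ be the law of a random $\tau\in[0,N)$ with independent binary digits. A forced digit is 0, and any other digit $i$ equals 1 with probability $c_i/(1+c_i)$.

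For a block $I$, put $\varphi(I)=\nu(I)/W(|I|)$. Let $X_i$ be the value of $\varphi$ on the $2^i$-block containing $\tau$. The ratios $X_i/X_{i+1}$ are independent.

- At a forced position, the ratio is $1+c_i\in[1,2]$.
- At any other position, it is 1 for digit 0 and $c_i$ for digit 1, so its mean is $1-\gamma_i$.

By Lemma 5, the product of the ratios over $T_{40x}\le2^i<T_{40(x+1)}$ therefore has mean at most
$$2\exp(-60/32+1/4)\le1/2.\tag{6}$$
Also, $\varphi$ does not decrease when we pass to the left half of a block. If $I$ starts at $y$, rounding $s$ down to a power of two that is at most $|I|$ gives
$$\nu[y,y+s)\ge\varphi(I)W(s)/2\qquad\text{for }1\le s\le2|I|.\tag{7}$$

Let $\Lambda=1100$ and $\eta=1/(8\Lambda^2)$. For $1\le x\le D$, a block of *rank $x$* is a $T_{40x}$-block of positive measure. Such a block $I$, starting at $y$, is *good* if
$$\nu[y,y+s)\ge\eta\,\varphi(I)W(s)\qquad\text{for all }1\le s\le N.$$

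*The good blocks of each rank have total measure at least $1/2$.* Fix $x$, and let $I$ be the block of rank $x$ containing $\tau$. For $40x\le j\le40D$, let $J_j$ be the $T_j$-block containing $\tau$, and put $\zeta_j=2^{-(\lfloor j/40\rfloor-x)/2}/\Lambda$. Consider the conditions
$$\varphi(J_j)\ge\frac{\varphi(I)}{\Lambda^2\zeta_j},\qquad\quad\nu[\tau,\tau+s)\ge\zeta_j\,\nu(J_j)\min\{1,s/T_j\}\ \text{ for all }s\ge1.\tag{8}$$

By (6), $\mathbb E[\varphi(I)/\varphi(J_j)]\le2(\Lambda\zeta_j)^2$. Markov's inequality shows that the first condition fails with probability at most $2\zeta_j$.

For the second condition it suffices to consider $s\le T_j$. In a fixed $T_j$-block $J$, take the leftmost violating point $\tau$ and an interval $[\tau,\tau+s)$ witnessing the violation. Repeat with the next violating point not yet covered. The chosen intervals are disjoint and have total length at most $2T_j$, so their total measure is at most $2\zeta_j\nu(J)$. Thus the second condition also fails with probability at most $2\zeta_j$.

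Since $\sum_j4\zeta_j\le1/2$, with probability at least $1/2$ all the conditions (8) hold. In that case,
$$\nu[\tau,\tau+s)\ge\Lambda^{-2}\varphi(I)\max_jW_j\min\{1,s/T_j\}.$$
For $|I|\le s\le N$, this maximum is at least $W(s)/4$ by Lemma 1: use the left end of the band of $s$ if it is light, and the right end if it is flat. (For $s=N$, use $j=40D$.) For $2|I|<s\le N$, the interval $[y,y+s)$ contains $[\tau,\tau+s-|I|)$, and $W(s-|I|)\ge W(s)/2$. Together with (7), this shows that $I$ is good.

*The stream.* Let $a_y$ be the largest value of $\varphi(I)$ over the good blocks $I$ that start at $y$, or 0 if there is none. An item $y$ that is stored for $s_y$ steps contributes at most $a_yW(s_y)\le\nu[y,y+s_y)/\eta$. With $k$ slots, every time lies in at most $k$ of these intervals. Hence $\mathrm{OPT}_k\le k/\eta$.

To bound $\mathrm{OPT}_\infty$, let a good block $I$ of rank $x$ *own* those of its times whose digit at position $\log_2T_{40(x-1)}$ is 1. All higher forced digits are 0 on $I$, since $\nu(I)>0$. So no time has two owners.

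The owned times are every second $T_{40(x-1)}$-block of $I$, starting with the second. Each of these carries at least as much of the weight $w(t-y)$ as the block following it. The sum of $m_t$ over the times owned by $I$ is therefore at least
$$\varphi(I)\,\frac{W_{40x}-W_{40(x-1)}}2\ge\frac{\nu(I)}4 .$$
Summing over all good blocks gives $\mathrm{OPT}_\infty\ge D/8$. $\square$

### 4.2 Deterministic upper bound

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every decay function $w$ and every $k\ge Cd$, some deterministic online algorithm with $k$ slots has $\mathrm{OPT}_\infty\le(1+Cd/k)\,G$ on every stream.*

*Proof.* It suffices to obtain $G\ge(1-O(1/\lambda))\mathrm{OPT}_\infty$ with $O(\lambda d)$ slots, for every power of two $\lambda\ge16$.

*Thinning the stream.* Let $\sigma(s)$ be the largest power of two that is at most $\max\{1,s/\lambda\}$. At time $t$, an item $i\le t$ is a *representative* if it is the leader of its $\sigma(t-i)$-block. Let $m'_t$ be the largest current value of a representative. Every leader in the definition of $b_t$ is a representative, so $b_t\le m'_t\le m_t$.

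Take any item, of age $s$, and the leader of its $\sigma(2s)$-block. This leader has already arrived, and its age is at most $(1+2/\lambda)s\le2s$. It is therefore a representative. Lemma 3, applied to the schedule that keeps everything, gives
$$\mathrm{OPT}_\infty\le(1+2/\lambda)\sum_{t<N}m'_t.\tag{9}$$
It remains to bound the sum of the *losses* $\max\{0,m'_t-g_t\}$.

*Grids.* A *grid* receives positive items in order of arrival. It has a *mesh* $\delta$, an integer power of two (possibly below 1) that can only increase. For each cell $[u\delta,(u+1)\delta)$, it keeps the latest received item whose value lies in that cell. This is easy to maintain, since cells only merge. For every received item $i$, the grid holds an item that is no older and has value more than $a_i-\delta$. Its current value is thus at least $(a_i-\delta)w(t-i)$.

The algorithm runs the four components below. For the analysis, fix a time $t$ with $m'_t>0$, let $i$ be a representative attaining $m'_t$, and put $s=t-i$.

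**(a) Ages near the chain.** For each $j$, use blocks of length $\max\{1,T_j/(16\lambda)\}$, and keep the running leaders of those that meet the last $16T_j$ steps. This takes $O(\lambda)$ slots per level. If $s<16$, or $T_j/16\le s<16T_j$ for some $j$, then $i$ is stored and there is no loss.

From now on, assume $16T_j\le s<T_{j+1}/16$ for some band $j$. The remaining components are run for the bands that contain such ages.

**(b) Flat bands.** Keep one grid for the current $(T_{j+1}/16)$-block and one for the previous block. Each receives all positive items of its block. Its mesh is the largest power of two not exceeding $A/\lambda$, where $A$ is the largest value received so far. It uses $O(\lambda)$ slots.

One of these grids has received $i$, so the loss is at most $Av_j/\lambda$. The item of value $A$ has age below $T_{j+1}/8$, so Lemma 1 gives $m_t\ge Av_j/8$. The loss is therefore at most $8m_t/\lambda$.

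**(c) Light bands, with $s<\lambda T_j$.** Let $r$ range over the powers of two with $16\le r<\lambda$, and put $q=\lambda r^{-1/3}$. The following structure serves the ages $s\in[rT_j,2rT_j)$.

Each $(rT_j/2)$-block $Q$ has a grid, which is kept until $2rT_j$ steps after $Q$ ends. The grid receives the positive leaders of the $\sigma(rT_j)$-blocks in $Q$ as those blocks end. Its mesh $\delta$ is the largest power of two not exceeding $\Sigma/q^2$, where $\Sigma$ is the sum of the values received so far.

If $f$ cells are occupied, then $\delta f(f-1)/2\le\Sigma<2q^2\delta$, so $f\le2q+1$. Only $O(1)$ grids are alive at once for each $r$. The band therefore uses $\sum_rO(\lambda r^{-1/3})=O(\lambda)$ slots.

Let $Q$ contain $i$. It has ended by time $t$, and its grid has received $i$. Write $\Sigma_Q$ for its final sum. Since the band is light,
$$w(s)\le4v_j/r.\tag{10}$$
So the loss at time $t$ is at most $4\Sigma_Qv_j/(rq^2)$. The grid serves at most $2rT_j$ times, and its total loss is at most $8\Sigma_QW_j/q^2$. Each $T_j$-block supplies at most $\lambda/r$ items to the grid. Hence $\Sigma_Q\le(\lambda/r)\sum_za_z$, where $z$ ranges over the $r/2$ level-$j$ leaders in $Q$.

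All these leaders satisfy $T_j\le t-z\le2T_{j+1}$. If $z$ is covered, then (3) and (10) give
$$a_zv_j/4<b_t\le m'_t\le4a_iv_j/r,$$
that is, $a_z<16a_i/r$. So the covered leaders in $Q$ have total value at most $8a_i$. The leader of the $T_j$-block of $i$ has value at least $a_i$, and is therefore exposed. It follows that $\sum_za_z$ is at most 9 times the sum over the exposed leaders alone. The total loss of the grid is thus at most
$$\frac{72\,r^{-1/3}}\lambda\sum_{z\in Q\text{ exposed}}a_zW_j .$$
Summing over $Q$, $r$ and $j$, Lemma 4 bounds all losses in case (c) by $O(1/\lambda)\,\mathrm{OPT}_\infty$.

**(d) Light bands, with $s\ge\lambda T_j$.** Keep a pool of $\lambda$ slots for the band. Every level-$j$ leader enters it when its block ends. Call such a leader *eligible* at the times when its age lies in $[16T_j,T_{j+1})$. Among eligible leaders, the *best* is the one of largest current value, with ties resolved in favor of the latest.

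Suppose that the pool has $\lambda+1$ members at time $t_0$. For each member $z$, let $E_z$ be the set of times $\tau\ge t_0$ at which $z$ would be the best eligible leader among the present members. Put $\mu_z=\sum_{\tau\in E_z}w(\tau-z)$, and evict a member with the smallest $\mu_z$. The sets $E_z$ are disjoint subsets of $[t_0,t_0+T_{j+1})$, and $w(\tau-z)\le w(\tau-t_0)$. Thus $\sum_z\mu_z\le W(T_{j+1})\le4W_j$, and the evicted member has $\mu_z\le4W_j/\lambda$.

Since $\sigma(s)\ge T_j$, item $i$ is an eligible level-$j$ leader at time $t$. Let $z$ be the best of all eligible level-$j$ leaders at that time, so that $a_zw(t-z)\ge m'_t$. If $z$ is in the pool, there is no loss. Otherwise $t$ belonged to $E_z$ when $z$ was evicted. All the losses attributed to $z$ therefore sum to at most $a_z\mu_z\le4a_zW_j/\lambda$.

Moreover, $t-z\ge16T_j$ gives $b_t\le m'_t\le a_zw(t-z)\le a_zv_j/4$. By (3), $z$ is exposed. Lemma 4 bounds all losses in case (d) by $O(1/\lambda)\,\mathrm{OPT}_\infty$.

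The four components use $O(\lambda d)$ slots, and their total loss is $O(1/\lambda)\,\mathrm{OPT}_\infty$. Together with (9), this proves the theorem. $\square$

Theorems 3 and 4 and Lemma 2 give our second characterization.

**Corollary 2.** *For every decay function $w$ and every $k\ge1$, we have $\mathbf r_\infty(w,k)=\Theta(1+d/k)$.*

### 4.3 Consequences

**The memory needed for ratio 2.** By Theorem 4, $O(d)$ slots suffice, even deterministically and against the true maximum. Conversely, suppose that $\mathbf r_k(w,k)\le2$. By Corollary 1, some $\rho=O(1)$ has $d_\rho=O(k)$. Every $\lceil\log_2\rho\rceil$-th term of a 2-chain forms a $\rho$-chain, so $d\le\lceil\log_2\rho\rceil d_\rho=O(k)$. Thus $\Omega(d)$ slots are necessary, even with randomization and against an adversary with the same memory.

**Which curves are easy.** Fix an infinite nonincreasing sequence with $w(0)=1$, and let $w_n$ be its truncation at age $n$.

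**Proposition 1.** *For fixed $k$, the ratios $\mathbf r_k(w_n,k)$ and $\mathbf r_\infty(w_n,k)$ each remain bounded as $n\to\infty$ if and only if $w$ is summable or has a positive limit.*

*Proof.* If $w$ is summable, then $W$ can double only boundedly often. If $w$ has a positive limit, then $v$ can halve only boundedly often up to age $n$, and a chain has at most one term beyond $n$. In both cases $d$ is bounded, and Corollary 2 bounds both ratios.

Otherwise $W(s)\to\infty$ and $v(s)\to0$. Then $d_\rho(w_n)\to\infty$ for every fixed $\rho$, and Corollary 1 shows that both ratios are unbounded. $\square$

**Polynomial decay.** Let $w(s)=(s+1)^{-\alpha}$ for $s<n$, with constants now allowed to depend on $\alpha$.

- If $0<\alpha<1$, then $W(s)=\Theta(s^{1-\alpha})$ for $s\le n$, which gives $d_\rho=\Theta(1+\log n/\log\rho)$. Put $x=(\log n)/k$.
- If $\alpha=1$, then $W(s)=\Theta(\log(s+1))$ for $s\le n$, which gives $d_\rho=\Theta(1+\log\log n/\log\rho)$. Put $x=(\log\log n)/k$.

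In both cases the two corollaries give
$$\mathbf r_k(w,k)=\Theta\Big(1+\frac x{\log(2+x)}\Big),\qquad\mathbf r_\infty(w,k)=\Theta(1+x).$$
For $\alpha=0$ and for $\alpha>1$, we have $d=O(1)$. This proves Table 1.

## 5 Conclusions and open problems

We determined, up to absolute constants, the randomized competitive ratio of aggregate max for every known decay function of finite support, against both benchmarks. The bound $1+O(1/k)$ for windows holds because a window has boundedly many scales. A single curve with many scales already makes the ratio unbounded, without individual expiration times.

Several questions remain. We have not determined the deterministic ratio when $k$ is much smaller than $d$, nor the randomized ratio against a finite memory $h>k$. For $k$ much larger than $d$, the bound $1+O(d/k)$ has the right order for windows [2], but we do not claim that it is tight for every $w$. It would be interesting to find the exact rate at which the ratio tends to 1, and to see how it depends on the smoothness of $w$. Finally, our algorithms are tailored to $w$. One may ask how much more memory is needed to serve a whole family of decay functions at once.
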